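# Minimax Rates for Distributionally Robust Strategic Logistic Regression: Applications to Random Reshuffling and Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Maheshwari et al. solve Wasserstein distributionally robust strategic classification with a zeroth-order method under random reshuffling. We determine how well any method can solve this problem, in the worst case over the dimension. We assume the logistic loss, unit Euclidean bounds, and private manipulation costs that are homogeneous of a known degree in $(1,2]$.

Suppose that a learner observes best responses of $D$ independent agents and returns to $M$ of them, and put $N=M+D^{1/3}$. Let $\delta<1/2$ be the Wasserstein radius and $\kappa$ the label cost. Up to a logarithmic factor, the minimax excess robust risk is $N^{-1/2}$ if $\delta=0$, or if $\kappa<1/2$ and $\delta<2\kappa/(1+2\kappa)$. Otherwise it is $N^{-1}$.

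In the first region, sampling with replacement reaches in $\tilde O(n^{2/3})$ queries an accuracy that no algorithm can guarantee from one reshuffled pass over $n$ agents. The same boundary governs the exact solution of the empirical robust problem. Its expected excess risk is $O(1/n)$ in the second region, but can be constant in the first when the dimension is exponential in $n$.

## 1 Introduction

A classifier that is applied to people changes the data it receives. Loan applicants, for instance, adapt their reports to the lender's scoring rule, at costs that the lender does not know [HMPW16, DRS+18]. Maheshwari, Chiu, Mazumdar, Sastry and Ratliff [MCM+22] protect the classifier against errors in the response model by placing a Wasserstein ball around the responses. They reduce this problem, *Wasserstein distributionally robust strategic classification* (WDRSC), to a convex-concave finite sum. They solve it by zeroth-order optimistic descent-ascent with random reshuffling. Their guarantee requires about $\epsilon^{-4}$ epochs, multiplied by polynomials in the sample size $n$ and the dimension $d$.

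This approach involves three choices: the order in which agents are queried, the parameters of the ambiguity set, and the decision to solve the empirical problem to optimality. In this work we determine the effect of each on the attainable rate.

As an example of why the order matters, consider the lender again. From one application, it cannot separate true features from manipulation. From two applications by the same person under different rules, it can. Reshuffling postpones every second visit until the population is exhausted, whereas sampling with replacement produces repeats early. The optimistic update of [MCM+22] already queries each agent at two consecutive steps, and we show that this pattern of visits permits the optimal rate.

**Contributions.** We study WDRSC with the logistic loss, under the normalization and known cost degree of Assumption 3.1. All rates are worst-case over $d$.

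I) We find the minimax excess robust risk, up to a logarithmic factor, for every radius, every label cost and every budget of first and repeated visits (Theorem 4.1). A learner needs about $M^3$ single visits to match $M$ repeated ones. The lower bound allows adaptive choices of whom to revisit, and in the case of degree two it uses only Mahalanobis costs.

II) We deduce the rates of three sampling orders, and a polynomial separation between one reshuffled pass and sampling with replacement that holds for all algorithms (Theorem 5.1). With paired visits, the finite-sum problem can be solved in $O(\epsilon^{-2})$ or $O(\epsilon^{-1})$ queries, depending on $(\delta,\kappa)$ but not on $n$ or $d$.

III) We determine for which $(\delta,\kappa)$ the exact empirical solution generalizes uniformly in $d$ (Theorem 5.2). For the nominal risk, a suitable radius gives the optimal rate if $\kappa\ge1/2$, and no radius gives uniform consistency if $\kappa<1/2$.

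## 2 Related Work

**Strategic Classification and Performative Prediction.** The response model and its convexity are due to Dong et al. [DRS+18]. They combine exact gradients for truthful agents with the estimator of [FKM05] for strategic agents, and obtain regret $O(\sqrt d\,T^{3/4})$. General bandit convex optimization gives error $\mathrm{poly}(d)/\sqrt T$ up to logarithms [FHLM24], and recent estimators for decision-dependent problems also have polynomial dependence on $d$ [HT25]. In small dimension such bounds can be better than our single-visit rate, which does not deteriorate with $d$. Miller et al. [MPZ21] use observed responses to fit a location-scale model. We need no parametric model of the costs.

**Zeroth-Order Methods and Random Reshuffling.** For function-value oracles, one-point and two-point feedback differ in their dependence on $d$ [Sha13, DJWW15]. Those lower bounds do not apply when the learner sees a whole response vector. We use Assouad's method as they do, with a new construction that hides the signal from the response. It uses a variant of John's ultrahyperbolic operator [Joh38]. Limitations of reshuffling are known for particular gradient methods [DS20, SS21]. Our separation concerns the information available to any method.

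**Distributionally Robust Optimization.** The dual form of Wasserstein logistic regression and its relation to norm regularization are from [SMK15]. Li et al. [LCS20] prove growth conditions for Wasserstein support vector machines, under a regularity assumption in the Euclidean case. Other robust formulations of decision-dependent learning appear in [RR24, WWJ26]. Our overfitting example adapts the unseen-coordinate construction of [SSSS10]. Our generalization bounds use uniform stability [BE02] and on-average stability in the manner of [KL15].

## 3 Preliminaries

All norms are Euclidean, $\Theta$ is the unit ball of $\mathbb R^d$, and $\psi(s)=\log(1+e^s)$. An agent has features $x$ and a label $y\in\{\pm1\}$. A positive agent reports $x$. A negative agent facing $\theta$ reports the maximizer of $\langle x',\theta\rangle-g(x'-x)$, where its private cost $g$ is convex and positively homogeneous of degree $p$. Put $q=p/(p-1)$. Let $h$ be the conjugate $g^*$ for a negative agent, and $h=0$ for a positive agent.

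**Assumption 3.1.** The degree $q\ge2$ is known. For every agent, $\|x\|\le1$, and $h$ is convex, differentiable, nonnegative and positively $q$-homogeneous, with $\|\nabla h\|\le1$ on $\Theta$.

The smoothness of $g^*$ assumed in [MCM+22] forces $q\ge2$ when $\Theta$ is this ball. We allow $h$ to vanish in some directions, which corresponds to immutable features. Our lower bounds also hold with finite costs and smooth conjugates (Appendix A.3).

The response is $b(\theta)=x+\nabla h(\theta)$. By Euler's identity [DRS+18], the score satisfies
$$s(\theta):=\langle b(\theta),\theta\rangle=\langle x,\theta\rangle+qh(\theta),\qquad \nabla s(\theta)=q\,b(\theta)-(q-1)x. \tag{1}$$
On $\Theta$ we have $|s|\le2$, and $s$ is $L$-Lipschitz with $L=q+1$. For a distribution $P$ of agents, the *nominal risk* is the convex function $R(\theta)=\mathbb E\,\psi(-y\,s(\theta))$.

The adversary may transport the distribution of $(b(\theta),y)$ at cost $\|x-x'\|+\kappa|y-y'|$, where $\kappa>0$. Its budget is $\delta\ge0$, and it may flip only positive labels. Write $\lambda=2\kappa$. The duality argument of [MCM+22, Theorem 5.3], with the Lipschitz constant $1$ of the logistic loss as in [SMK15], expresses the worst-case risk as
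$$J(\theta)=\min_{\alpha\ge\|\theta\|}F(\theta,\alpha),\qquad F(\theta,\alpha)=R(\theta)+\delta\alpha+\mathbb E\big[\mathbf 1_{y=1}(\langle x,\theta\rangle-\lambda\alpha)_+\big]. \tag{2}$$
We take (2) as the definition of the *robust risk*. A subscript $n$ indicates that $P$ is the empirical distribution of $n$ agents.

The last term of $F$ vanishes once $\alpha\ge\max\{1,1/\lambda\}\|\theta\|$. We may therefore restrict $z=(\theta,\alpha)$ to
$$\mathcal Z=\{(\theta,\alpha):\theta\in\Theta,\ \|\theta\|\le\alpha\le2+1/\lambda\}.$$
Since $J(\theta)\ge J(0)+(\delta-\frac12)\|\theta\|$, the zero classifier is optimal when $\delta\ge1/2$. We divide the other parameters into two regions.

**Definition 3.1.** A pair $(\delta,\kappa)$ with $\delta<1/2$ is *flat* if
$$\delta=0,\qquad\text{or}\qquad \kappa<\tfrac12\ \text{ and }\ \delta<\frac{2\kappa}{1+2\kappa}.$$
Otherwise it is *curved*.

**Definition 3.2 (Minimax error).** Agents are drawn independently from $P$. In a *visit*, the learner chooses a new or previously met agent and a classifier $\theta\in\Theta$, and observes $(b(\theta),y)$. Both choices may be adaptive and randomized. The learner has *budget* $(D,M)$ if, for every $P$, it meets at most $D$ agents and the expected number that it visits more than once is at most $M$. With the infimum over such learners and their outputs $\hat\theta\in\Theta$, set
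$$\mathcal E(D,M)=\sup_d\ \inf\ \sup_P\ \Big(\mathbb E J(\hat\theta)-\min_\Theta J\Big).$$

Unless stated otherwise, $c,C>0$ and implicit constants depend only on $(q,\delta,\kappa)$.

## 4 Algorithms and Performance

### 4.1 Gradient Estimates from Responses

For a positive agent, let $G_0$ be a subgradient of its term of $F$. For a negative agent, let $G_0=(q\psi'(s)b,\delta)$. One visit at $\theta$ determines $G_0$, and (1) gives
$$\mathbb E G_0-(q-1)(H(\theta),0)\in\partial F(z),\qquad H(\theta):=\mathbb E[\mathbf 1_{y=-1}\psi'(s(\theta))\,x]. \tag{3}$$

**Two visits.** A first visit at $0$ reveals $x=b(0)$. A second visit at $\theta$ then gives a bounded, unbiased estimate of (3).

**Single visits.** The vector $H$ is small and varies slowly in directions where $x$ has small second moment. We therefore use larger query radii in those directions.

Let $\hat\Sigma$ be an empirical estimate of $\Sigma=\mathbb E\,xx^\top$, and fix an integer $I\ge0$. For $0\le j\le I$, let $E_j$ be spanned by the eigenvectors of $\hat\Sigma$ with eigenvalues in $(4^{-j-1},4^{-j}]$. Write $d_j=\dim E_j$, and let $\Pi_j$ be the projection onto $E_j$. Set
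$$\rho_j=2^{-3(I-j)/2},\qquad \pi_j\propto2^{-(I-j)/2},\qquad \sum_j\pi_j=1.$$
Draw $j$ with probability $\pi_j$. Draw $\bar v$ and $v$ uniformly from the unit ball and the unit sphere of $E_j$. Visit a new agent at $(1-\rho_j)\theta+\rho_j\bar v$, obtaining $(b,y,s)$. Visit another at $(1-\rho_j)\theta+\rho_jv$, obtaining $(y',s')$. Both points belong to $\Theta$. The estimate is
$$\hat H=\frac1{(q-1)\pi_j}\Big(q\,\mathbf 1_{y=-1}\psi'(s)\,\Pi_jb-\frac{d_j}{\rho_j}\mathbf 1_{y'=-1}\psi(s')\,v\Big), \tag{4}$$
with $\hat H=0$ if $d_j=0$. A third new agent supplies $G_0$.

### 4.2 Projected Descent and Its Optimality

Algorithm 1 takes steps $z\leftarrow\mathrm{proj}_{\mathcal Z}(z-\eta G)$ along these estimates, restarting as in [HK14] when the parameters are curved. The constant $\nu$ comes from Proposition 4.2.

> **Algorithm 1.** *Input:* a schedule of visits, fixed in advance, that meets $D$ agents and returns to $M$ of them.
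>
> 1. If $M\ge D^{1/3}$, use the two-visit estimate, and set $K=M$ and $V=C$.
> 2. Otherwise, visit $\lfloor D/2\rfloor$ agents at $0$ to form $\hat\Sigma$. Use (4) with $I=\lceil\frac16\log_2D\rceil$, and set $K=\lfloor D/6\rfloor$ and $V=C4^I$.
> 3. In the flat case, take $K$ steps with $\eta=1/(V\sqrt K)$ and average the iterates.
> 4. In the curved case, spend the $K$ estimates on rounds $i=1,2,\dots$ of $2^i$ steps with $\eta=4/(\nu2^i)$. Start each round at the average of the previous round.
>
> *Output:* the $\theta$-component of the last completed average.

**Theorem 4.1.** *Suppose Assumption 3.1 holds. For integers $D\ge2$ and $0\le M\le D$, put*
$$N=M+D^{1/3},\qquad N_+=M+(D\log^2D)^{1/3}.$$
*Then*
$$cN_+^{-1/2}\le\mathcal E(D,M)\le CN^{-1/2}\quad\text{if }(\delta,\kappa)\text{ is flat},$$
$$cN_+^{-1}\le\mathcal E(D,M)\le CN^{-1}\quad\text{if }(\delta,\kappa)\text{ is curved}.$$
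*Algorithm 1 attains the upper bounds on every schedule with these counts. The lower bounds hold in dimension $O(N_+)$, even if a second visit reveals the agent's features and entire cost function.*

The bounds match up to constants when $M\ge(D\log^2D)^{1/3}$. The faster rate comes from the following property.

**Proposition 4.2.** *If $(\delta,\kappa)$ is curved, there is $\nu=\nu(q,\delta,\kappa)>0$ such that, for every $d$, every $P$ satisfying Assumption 3.1 and every minimizer $z^*$ of $F$,*
$$F(z)-F(z^*)\ge\nu\|z-z^*\|^2\qquad\text{for all }z\in\mathcal Z.$$

Both results are proved in Appendix A.

*Remark.* Moving features earns the adversary $\|\theta\|$ per unit of budget, and this penalty has curvature. Flipping a label earns $\langle x,\theta\rangle/(2\kappa)$, which is linear in $\theta$. For $\delta>0$, the flat region is where the whole budget can go to flips while the optimal classifier remains nonzero.

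*Remark.* To see where the cube root comes from, note that a component of $H$ of size $\epsilon$ can be hidden among $k\approx\epsilon^{-2}$ directions of small variance. Finding it takes about $k$ repeated visits. With single visits it is a $k$-dimensional bandit problem, which takes about $k^2/\epsilon^2\approx k^3$ queries.

## 5 Applications to Sampling Order and Generalization

### 5.1 Random reshuffling

Consider $T$ visits to $n$ agents, where $T,n\ge2$, in an order that is known to the learner and independent of the agents. *Reshuffling* visits every agent once per epoch, in uniformly random order. *Paired reshuffling* visits each agent twice in succession.

**Theorem 5.1.** *Suppose Assumption 3.1 holds.*

*(i) Let the agents be independent draws from $P$, and put $T_0=\min\{T,n\}$. Up to a logarithmic factor, the minimax excess of $J$ is $N^{-1/2}$ in the flat case and $N^{-1}$ in the curved case, with $N$ as follows.*

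| Order | $N$ |
|---|---|
| Reshuffling | $T_0^{1/3}+\min\{(T-n)_+,\,n\}$ |
| Sampling with replacement | $T_0^{1/3}+T_0^2/n$ |
| Paired reshuffling | $T_0$ |

*(ii) On every fixed data set, drawing agents uniformly and visiting each twice gives expected excess $J_n$ at most $\epsilon\in(0,1)$ after $O(\epsilon^{-2})$ visits in the flat case, and after $O(\epsilon^{-1})$ visits in the curved case.*

*(iii) In the flat case there is $c>0$ such that the following holds for large $n$, with $\epsilon_n=c(n\log^2n)^{-1/6}$. Every learner limited to one epoch of reshuffling has expected excess $J_n$ at least $2\epsilon_n$ on some data set. Under sampling with replacement, $O(n^{2/3}\log^{1/3}n)$ visits give expected excess at most $\epsilon_n$ on every data set.*

*Remark.* Such a separation is impossible when one visit reveals the whole data point, since reshuffling can then simulate repeats from memory.

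*Remark.* Part (ii) removes the dependence on $n$ and $d$ from the bound of [MCM+22] and improves its exponent for this application. It uses the response vectors and the degree $q$, and it measures excess robust risk. Their method uses only loss values, treats general convex-concave sums, and is analyzed through a saddle-point gap.

### 5.2 The exact solution of the WDRSC problem

Let $\hat\theta_n$ be any minimizer of $J_n$ for $n$ independent agents from $P$.

**Theorem 5.2.** *Suppose Assumption 3.1 holds.*

*(i) In the curved case, $\mathbb EJ(\hat\theta_n)-\min J\le C/n$ for every $d$ and $P$.*

*(ii) In the flat case, for every large $n$ there is a population in dimension $2^{n+1}+1$ such that, with probability at least $1/2$, every minimizer of $J_n$ has $J(\hat\theta_n)-\min J\ge c$.*

*(iii) If $\kappa\ge1/2$ and $0<\delta<1/2$, then for every $d$ and $P$,*
$$\mathbb ER(\hat\theta_n)-\min R\le\delta+\frac{C(q)}{n\delta}.$$

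*(iv) If $\kappa<1/2$, then for every $n\ge n_0(q,\kappa)$ and every $\delta\ge0$, some population has $\mathbb ER(\hat\theta_n)-\min R\ge c(q,\kappa)$.*

With $\delta=n^{-1/2}$, part (iii) gives the rate $n^{-1/2}$, which is optimal for the nominal risk by Theorem 4.1. Lowering $\kappa$ below $1/2$ enlarges the ambiguity set, yet it removes this guarantee. Appendix B contains the proofs for this section.

## 6 Conclusion

For logistic WDRSC under Assumption 3.1, the dimension-free rate is determined by the effective sample size $M+D^{1/3}$ and by an explicit boundary in the $(\delta,\kappa)$ plane. The same boundary decides whether the exact empirical solution generalizes.

When single visits dominate, our bounds differ by a factor $\log^{1/3}D$ in the flat case and $\log^{2/3}D$ in the curved case. We have not determined the rates in fixed dimension, the behavior of the constants near the boundary, or the effect of noisy responses and private cost degrees.

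## Appendix A. Results for the Proof of Theorem 4.1

### A.1 Proof of Proposition 4.2

Write $z^*=(\theta^*,\alpha^*)$, $F^*=F(z^*)$ and $r=\|\theta^*\|$. Fix $z=(\theta,\alpha)\in\mathcal Z$, and set
$$\Delta=F(z)-F^*\le C,\qquad S^2=\mathbb E(s(\theta)-s(\theta^*))^2.$$
Let $c_0=\min_{[-2,2]}\psi''>0$. The function $-ys$ is convex and $\psi$ is increasing, so $F^*\le F(\frac{z+z^*}2)\le F^*+\Delta/2-c_0S^2/8$. Hence
$$S^2\le4\Delta/c_0. \tag{5}$$
Since $\delta>0$, we also have $\alpha^*\le\max\{1,1/\lambda\}r$.

*Step 1: distant points.* Suppose $\delta\alpha\ge2Lr$. We have $F^*\le F(0,0)=\log2$, while
$$F(z)\ge\log2-\mathbb E|s(\theta)|+\delta\alpha\ge\log2-S-Lr+\delta\alpha.$$
Thus $\delta\alpha/2\le\Delta+S$, and $\|z-z^*\|\le C\alpha\le C\sqrt\Delta$. From now on assume $\delta\alpha<2Lr$. Then $r>0$, and we put $e=\theta^*/r$.

*Step 2: part of the budget is spent on features.* For random variables $0\le\gamma\le\mathbf 1_{y=1}$, define
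$$R_\gamma(\theta)=R(\theta)+\mathbb E[\gamma\langle x,\theta\rangle],\qquad \bar\gamma=\mathbb E\gamma,\qquad\mu=\delta-\lambda\bar\gamma.$$
Then $F(z)=\max_\gamma\{R_\gamma(\theta)+\mu\alpha\}$. The set of $\gamma$ is convex and weakly compact in $L^2(P)$, so the minimax theorem gives a $\gamma$ that forms a saddle point with $z^*$. If $\lambda\ge1$, we take $\gamma=0$.

The upper constraint on $\alpha^*$ is slack, so $\mu\ge0$. Therefore $\theta^*$ minimizes $R_\gamma+\mu\|\cdot\|$ on $\Theta$, with value $F^*$. Wherever $\gamma>0$ we have $\langle x,\theta^*\rangle\ge\lambda\alpha^*$, and hence $\langle x,e\rangle\ge\lambda$.

We claim that $\mu\ge cr$. For $\lambda\ge1$ this holds because $\mu=\delta$. Let $\lambda<1$, so that $\delta(1+\lambda)\ge\lambda$. Since $\psi(s)-\psi(-s)=s$,
$$R_\gamma=\mathbb E[\gamma\psi(s)+(1-\gamma)\psi(-ys)].$$
Differentiate in the direction $e$ at $\theta^*$. Where $\gamma>0$, the derivative of $\psi(s)$ is at least $\lambda\psi'(\lambda r)\ge\lambda(\frac12+c_0\lambda r)$. The derivative of $\psi(-ys)$ is at least $-\frac12$, because this is true at the origin and the loss is convex. Optimality of $\theta^*$ now gives
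$$0\ge\mu+\bar\gamma\lambda\big(\tfrac12+c_0\lambda r\big)-\tfrac12(1-\bar\gamma).$$
Substituting $\lambda\bar\gamma=\delta-\mu$ and multiplying by $2\lambda$ yields
$$(1-\lambda+2c_0\lambda^2r)\,\mu\ge\delta(1+\lambda)-\lambda+2c_0\lambda^2\delta r\ge2c_0\lambda^2\delta r.$$
This proves the claim. In particular $\mu>0$, so $\alpha^*=r$.

*Step 3: growth.* The norm is differentiable at $\theta^*$, so $\theta^*$ also minimizes $R_\gamma+\mu\langle e,\cdot\rangle$ on $\Theta$. Hence $\Delta\ge\mu(\alpha-\langle e,\theta\rangle)$. Using $\|\theta\|\le\alpha\le Cr$, we get
$$\|\theta-\alpha e\|^2\le2\alpha(\alpha-\langle e,\theta\rangle)\le2\alpha\Delta/\mu\le C\Delta. \tag{6}$$
The saddle-point property gives $0\le R_\gamma(\theta)-R_\gamma(\theta^*)+\mu(\alpha-r)\le\Delta$. Since $|R_\gamma(\theta)-R_\gamma(\theta^*)|\le S$, it follows that
$$\mu|\alpha-r|\le\Delta+S.$$
Since $\langle x,e\rangle\ge\lambda$ wherever $\gamma>0$, we also have
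$$\lambda\bar\gamma|\alpha-r|\le\big|\mathbb E[\gamma\langle x,\alpha e-\theta^*\rangle]\big|\le S+\|\theta-\alpha e\|.$$
Adding these bounds gives $\delta|\alpha-r|\le C\sqrt\Delta$. Finally, $\|z-z^*\|\le\|\theta-\alpha e\|+2|\alpha-r|\le C\sqrt\Delta$. ∎

### A.2 Lemmas for the upper bound

**Lemma A.1.** *Suppose that, conditionally on the past, each estimate satisfies $\mathbb E\|G\|^2\le V^2$ and $\mathrm{dist}(\mathbb EG,\partial F(z))\le B$, where $V\ge1$. With $K$ estimates, the expected excess of $F$ in Algorithm 1 is at most $C(V/\sqrt K+B)$ in the flat case and $C(V^2/K+B^2)$ in the curved case.*

*Proof.* Expanding $\|z_l-\eta G_l-z^*\|^2$ and summing over a run of $m$ steps gives
$$\frac1m\sum_l\mathbb E[F(z_l)-F^*]\le\frac{\mathbb E\|z_1-z^*\|^2}{2\eta m}+\frac{\eta V^2}2+\frac Bm\sum_l\mathbb E\|z_l-z^*\|.$$
The flat case follows from convexity and the boundedness of $\mathcal Z$.

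In the curved case, Proposition 4.2 gives $B\|z-z^*\|\le\frac12(F(z)-F^*)+B^2/(2\nu)$. The expected excess $a_i$ after round $i$ therefore satisfies
$$a_i\le\frac{a_{i-1}}4+\frac{4V^2}{\nu2^i}+\frac{B^2}\nu.$$
By induction, $a_i\le4^{-i}a_0+8V^2/(\nu2^i)+2B^2/\nu$. The last completed round has $2^i\ge K/4$. ∎

**Lemma A.2.** *Let $\varepsilon=2^{-I}$, and suppose that $\|\hat\Sigma-\Sigma\|_{\rm op}\le\varepsilon^2$. Then, given $\hat\Sigma$,*
$$\|\mathbb E\hat H-H(\theta)\|\le C\varepsilon,\qquad\mathbb E\|\hat H\|^2\le C\varepsilon^{-4}.$$

*Proof.* Let $R_-=\mathbb E[\mathbf 1_{y=-1}\psi(s)]$. By (1), $(q-1)H=q\,\mathbb E[\mathbf 1_{y=-1}\psi'(s)b]-\nabla R_-$. Put $\theta_j=(1-\rho_j)\theta$. The divergence theorem in $E_j$ gives, as in [FKM05],
$$\frac{d_j}{\rho_j}\mathbb E[R_-(\theta_j+\rho_jv)v]=\Pi_j\mathbb E\nabla R_-(\theta_j+\rho_j\bar v).$$
Thus $\mathbb E\hat H=\sum_j\Pi_j\mathbb EH(\theta_j+\rho_j\bar v)$.

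For a scalar random variable $Y$, the Cauchy–Schwarz inequality gives $\|\Pi_j\mathbb E[Yx]\|\le(4^{-j}+\varepsilon^2)^{1/2}\|Y\|_{L^2}$. The query point is within $2\rho_j$ of $\theta$, and $\psi'(s)$ is Lipschitz in $\theta$. The bias in $E_j$ is therefore at most $C2^{-j}\rho_j=C\varepsilon2^{-(I-j)/2}$. By the same inequality, the component of $H$ orthogonal to all the $E_j$ has norm at most $2\varepsilon$. Summing proves the first bound.

Since $\operatorname{tr}\hat\Sigma\le1$, we have $d_j\le4^{j+1}$. Hence
$$\mathbb E\|\hat H\|^2\le C\sum_j\frac{16^j}{\rho_j^2\pi_j}\le C\varepsilon^{-4}\sum_j2^{-(I-j)/2}\le C\varepsilon^{-4}.\qquad∎$$

### A.3 Lemmas for the lower bound

Write $\theta=(t,u)\in\mathbb R\times\mathbb R^k$. Our populations have three parts:

- positive *anchors* of mass $p_+$, with $x=(a_+,0)$;
- negative *anchors* of mass $1-p_+-\omega$, with $x=(-1,0)$ and $h=\frac3{4q}|t|^q$;
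- negative *probes* of mass $\omega$, which carry the unknown parameter.

Minimizing over $\alpha$ in (2) shows that
$$J-R=\begin{cases}\delta\|\theta\|&\text{if }p_+=0,\\ \delta\max\{\|\theta\|,\,a_+t/\lambda\}&\text{if }\lambda p_+\ge\delta.\end{cases} \tag{7}$$

**Lemma A.3.** *There are $p_+$, $a_+$ and $\omega>0$, depending only on $(q,\delta,\kappa)$, such that for any probes, $J(t,0)$ has a unique minimizer $t^*\in(0,1)$. Moreover, there is a ball $U$ about $(t^*,0)$ in the interior of $\Theta$, of radius $r_0=r_0(t^*,q,\delta,\kappa)$, with the following property. In the flat case, $J-R$ does not depend on $u$ in $U$. In the curved case, $(J-R)(t^*,u)\le\delta t^*+\delta\|u\|^2/(2t^*)$.*

*Proof.* First let $\omega=0$. If the parameters are curved or $\delta=0$, take $p_+=0$. The right derivative of $J(t,0)$ at $0$ is $\delta-\frac12<0$. The derivative at $1$ is positive, because $3q/4>1$.

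Otherwise take $p_+>\delta/\lambda$ and $a_+\in(\lambda,1]$, close to $\delta/\lambda$ and $\lambda$. The right derivative at $0$ is
$$\frac{\delta a_+}\lambda-\frac{p_+a_+}2-\frac{1-p_+}2,$$
which is close to $\frac12(\delta(1+\lambda)/\lambda-1)<0$. At $t=1$, the positive anchors and the penalty contribute at least $a_+(\delta/\lambda-p_+/2)\ge0$ to the derivative, so the total is again positive.

All losses are $L$-Lipschitz, so both signs persist for a small fixed $\omega$. The negative anchors make $J(t,0)$ strictly convex. The remaining claims follow from (7), where for $p_+>0$ we choose $U$ inside the open cone $\{\lambda\|\theta\|<a_+t\}$. ∎

In each family below, $J(t,0)$ does not depend on $k$, so $t^*$ and $r_0$ are constants.

**The probes.** Under the base law $\mathbb E_0$, let $(a,m)$ be uniform on $[0,\frac14]^2$ and let $\xi,\zeta$ be uniform on $[-1,1]^k$, all independent. With $\sigma=(2qk)^{-1/2}$, define
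$$x=(a,\ \sigma(\xi+a\zeta)),\qquad h(\theta)=\frac mq|r|^q,\qquad r=t+\sigma\langle\zeta,u\rangle.$$
Then $\|x\|^2\le\frac1{16}+\frac{25}{32q}<1$, and $\|\nabla h\|\le\frac14(1+\frac1{2q})^{q/2}<\frac12$ on $\Theta$. Writing $\phi(r)=r|r|^{q-2}$, we have
$$b=(\beta,\ \sigma(\xi+\beta\zeta)),\qquad\beta=a+m\phi(r),\qquad s=ar+m|r|^q+\sigma\langle\xi,u\rangle. \tag{8}$$

*Remark (finite costs).* Add $\iota\|\theta\|^q/q$ to every negative agent's $h$, with $\iota>0$ arbitrarily small. This shifts responses by a known vector and changes $J$ by at most $\iota$, so it does not affect the lower bound. The costs $g=h^*$ are then finite and positive away from zero, and their conjugates are smooth with a constant depending only on $q$. They thus satisfy [MCM+22, Assumption 5.1]. For $q=2$ they are Mahalanobis costs.

**A perturbation hidden from responses.** For scalar variables $(a,m,\xi,\zeta)$ and $v\in\mathbb R$, define
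$$O_v=\big(a+mv,\ \xi+(a+mv)\zeta\big),\qquad \Lambda=\partial_a\partial_\zeta-\partial_\xi(1+a\partial_a+m\partial_m).$$
If $\Phi$ is a smooth function of $O_v$, then $\partial_\zeta\Phi=(a+mv)\partial_\xi\Phi$ and $\partial_m\Phi=v\partial_a\Phi$. Differentiating the first identity in $a$ and using the second shows that $\Lambda\Phi=0$. The operator also annihilates functions of $(a,m)$.

Let $Q=[0,\frac14]^2\times[-1,1]^2$. Fix a nonzero smooth $\Upsilon\ge0$, supported in the interior of $Q$ and even in $(\xi,\zeta)$. Put $\tau=\Lambda^*\Upsilon$, where $\Lambda^*$ is the formal adjoint, and scale $\Upsilon$ so that $|\tau|\le1$. Then $\tau$ is Lipschitz and odd in $(\xi,\zeta)$. Under the uniform law on $Q$, integration by parts gives $\mathbb E[\tau\Phi]=\mathbb E[\Upsilon\,\Lambda\Phi]$ for smooth $\Phi$. Consequently
$$\mathbb E[\tau\mid O_v]=0\ \text{ for every }v,\qquad\mathbb E[\tau\mid a,m]=0. \tag{9}$$
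Set $\tau_j=\tau(a,m,\xi_j,\zeta_j)$. Given $(a,m)$, these variables are independent and centered. In particular, they are orthogonal.

**Lemma A.4.** *For every $\theta=(t,u)\in\Theta$, we have $|\mathbb E_0[\tau_j\mid b(\theta)]|\le C\sigma|u_j|$.*

*Proof.* Condition also on $(\xi_i,\zeta_i)_{i\ne j}$, and put $t'=t+\sigma\sum_{i\ne j}\zeta_iu_i$. Let $\Xi$ be the map of $(a,m,\xi_j,\zeta_j)$ that replaces $a$ by
$$a+m\big[\phi(t'+\sigma u_j\zeta_j)-\phi(t')\big].$$
By (8), $b$ is now a function of $O_{\phi(t')}\circ\Xi$. The shear $\Xi$ preserves Lebesgue measure. Since $\phi$ is Lipschitz on $[-2,2]$, it changes $a$ by at most $C\sigma|u_j|$ when $m$ and $\zeta_j$ are in their ranges.

Suppose this bound is smaller than the distance from $\operatorname{supp}\Upsilon$ to $\partial Q$. Then $\tau\circ\Xi$ is supported in $Q$, and a change of variables in (9) gives
$$\mathbb E[\tau\circ\Xi\mid O_{\phi(t')}\circ\Xi]=0.$$
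The claim follows from $|\tau-\tau\circ\Xi|\le C\sigma|u_j|$ and the tower property. In the other case $\sigma|u_j|\ge c$, and the claim follows from $|\tau|\le1$. ∎

The same perturbation does change the gradient of the risk.

**Lemma A.5.** *Let $\Psi(\theta)=(\mathbb E_0[\tau_j\psi(s(\theta))])_{j\le k}$. There is a bounded function $\Gamma$ on $[-1,1]$, independent of $k$ and positive for $t\ne0$, such that on $\Theta$,*
$$\|\Psi(t,u)-\sigma\Gamma(t)u\|\le C\sigma^2\|u\|^2,\qquad\big|\mathbb E_0\psi(s(t,u))-\mathbb E_0\psi(s(t,0))\big|\le C\sigma^2\|u\|^2.$$

*Proof.* Put $\beta_0=a+m\phi(t)$. A Taylor expansion of (8) gives
$$\psi(s(t,u))=\psi(t\beta_0)+\sigma\sum_iu_iY_i+\mathrm{Rem},$$
$$Y_i=\psi'(t\beta_0)(\xi_i+\beta_0\zeta_i)+(q-1)\phi(t)\,m\,\zeta_i\,\psi'(t\beta_0).$$
Since $q\ge2$, we have $|\mathrm{Rem}|\le C\sigma^2(\langle\xi,u\rangle^2+\langle\zeta,u\rangle^2)$. Computing fourth moments gives $\|\mathrm{Rem}\|_{L^2}\le C\sigma^2\|u\|^2$. As $\mathbb E_0Y_i=0$, the second claim follows.

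By (9), $\tau_j$ is orthogonal to $\psi(t\beta_0)$ and to $Y_i$ for $i\ne j$. It is also orthogonal to the first summand of $Y_j$, which is a function of $O_{\phi(t)}$. Applying $\Lambda$ to the second summand gives
$$\mathbb E_0[\tau_jY_j]=(q-1)|t|^q\,\mathbb E[\Upsilon\,m\,\psi''(t\beta_0)]=:\Gamma(t).$$
Finally, Bessel's inequality gives $\sum_j(\mathbb E_0[\tau_j\mathrm{Rem}])^2\le\|\mathrm{Rem}\|_{L^2}^2$. ∎

**The hard family.** Put $A=(64\log D)^{-1/2}$. For $w\in\{\pm k^{-1/2}\}^k$, let $W_w=A\sum_jw_j\tau_j$. Give the probes the density
$$f_w=1+\operatorname{clip}_{[-1/2,\,1/2]}(W_w)$$
with respect to the base law. This is a probability density because $W_w$ is symmetric.

Hoeffding's inequality, applied conditionally on $(a,m)$, gives $\Pr_0(|W_w|>\frac12)\le2e^{-1/(8A^2)}=2D^{-8}$. Also $\mathbb E_0W_w^4\le3$. By the Cauchy–Schwarz inequality,
$$\|f_w-1-W_w\|_{L^2}\le CD^{-2}. \tag{10}$$
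Let $J_w$ and $J_0$ be the robust risks with probe densities $f_w$ and $1$. The probes are negative, so they do not affect $J-R$. Hence, uniformly on $\Theta$,
$$J_w(\theta)=J_0(\theta)+\omega A\langle w,\Psi(\theta)\rangle+O(D^{-2}). \tag{11}$$

**Lemma A.6.** *Let $w$ be uniform, and let $\bar w$ be its posterior mean given the transcript of a learner with budget $(D,M)$. Then*
$$\big(\mathbb E\|\bar w\|^2\big)^2\le C\Big(\frac{DA^2}{k^3}+\frac{MA^2}k+D^{-3}\Big).$$

*Proof.* Include the learner's randomness in the transcript. Tell the learner at each first visit which part of the population the agent belongs to, and reveal all its parameters at the second visit. Let $\mathbb Q_w$ be the law of the transcript, and let $w^j$ be $w$ with coordinate $j$ negated. We bound $\mathrm{KL}(\mathbb Q_w\|\mathbb Q_{w^j})$ by the chain rule. Only first and second visits to probes contribute.

At a first visit at $(t,u)$, the response has density $\mathbb E_0[f_w\mid b]\ge\frac12$ relative to its base law. Bound the divergence by the $\chi^2$-divergence. By Lemma A.4 and (10), the visit contributes at most
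$$2\,\mathbb E_0\big(\mathbb E_0[f_w-f_{w^j}\mid b]\big)^2\le C\Big(\frac{A^2\sigma^2u_j^2}k+D^{-4}\Big).$$

Now consider a second visit. Agents are independent and the learner's choices are functions of the transcript. So the conditional law of this agent, given the past, is its law given its own first response. We have $|\log(f_w/f_{w^j})|\le4A/\sqrt k$ everywhere. The log-ratio of the two conditional densities is therefore at most $\ell=8A/\sqrt k$ in absolute value. The visit contributes at most $\ell(e^\ell-1)\le CA^2/k$.

Since $\sum_ju_j^2\le1$ and $\sigma^2\le1/k$, we obtain
$$\frac1k\sum_j\mathrm{KL}(\mathbb Q_w\|\mathbb Q_{w^j})\le C\Big(\frac{DA^2}{k^3}+\frac{MA^2}k+D^{-3}\Big).$$
Finally, $k\,\mathbb E\bar w_j^2\le\mathbb E|\sqrt k\,\bar w_j|\le\mathbb E_w\mathrm{TV}(\mathbb Q_w,\mathbb Q_{w^j})$. Pinsker's and Jensen's inequalities complete the proof. ∎

### A.4 Proof of Theorem 4.1

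We may assume that $D$ exceeds a large constant. For smaller $D$, the upper bounds hold because $J$ is bounded, and the lower bounds follow because $\mathcal E$ is nonincreasing in the budget.

*Upper bounds.* If $M\ge D^{1/3}$, apply Lemma A.1 with $B=0$, $V=C$ and $K=M$. The schedule is fixed, and each stored $x$ is used only at that agent's second visit. So the estimates are conditionally unbiased.

Otherwise $\varepsilon=2^{-I}\asymp D^{-1/6}$. Since $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le C/D$, the hypothesis of Lemma A.2 fails with probability at most $C/(D\varepsilon^4)\le CD^{-1/3}$. When it holds, Lemma A.1 applies with $B\le CD^{-1/6}$, $V\le CD^{1/3}$ and $K\asymp D$. The error is $O(D^{-1/6})$ in the flat case and $O(D^{-1/3})$ in the curved case. These bounds pass to $J$ because $J(\theta)\le F(\theta,\alpha)$ and $\min J=F^*$.

*Lower bounds.* Let $\vartheta>0$ be a small constant, chosen below, and take $k=\lceil C_1A^2N_+\rceil$. Then $MA^2/k\le1/C_1$ and $DA^2/k^3\le64^2/C_1^3$. For large $C_1$ and $D$, Lemma A.6 gives $\mathbb E\|\bar w\|^2\le\vartheta^2$.

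Put $\epsilon=A\sigma$. Since $A^2N_+\ge1/64$, we have $\epsilon^2\asymp1/N_+$ for fixed $C_1$. As $D\to\infty$, uniformly in $M\le D$,
$$D^{-2}=o(\epsilon^2),\qquad\sigma^2=64\,\epsilon^2\log D=o(\epsilon).$$

The function $J_0$ is convex and even in $u$. It is therefore minimized at $(t^*,0)$, with value $J^\circ$, say. Condition (11) on the transcript and use $\|\Psi(t,u)\|\le C\sigma\|u\|$. The output $\hat\theta=(\hat t,\hat u)$ then satisfies
$$\mathbb EJ_w(\hat\theta)\ge\mathbb E\big[J_0(\hat\theta)-C\epsilon\|\bar w\|\|\hat u\|\big]-O(D^{-2}). \tag{12}$$
The constants here and in the next two displays do not depend on $\vartheta$ or $C_1$.

In the flat case, (11), (12) and Lemmas A.3 and A.5 give
$$\mathbb EJ_w(\hat\theta)\ge J^\circ-C\vartheta\epsilon-o(\epsilon),\qquad J_w(t^*,-r_0w)\le J^\circ-\omega\Gamma(t^*)r_0\epsilon+o(\epsilon).$$
For small $\vartheta$, the excess averaged over $w$ is at least $c\epsilon$.

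In the curved case, Proposition 4.2 gives $J_0(\hat\theta)\ge J^\circ+\nu\|\hat u\|^2$. Complete the square in (12), and apply (11) and the same two lemmas. For $0\le\varrho\le r_0$,
$$\mathbb EJ_w(\hat\theta)\ge J^\circ-C\vartheta^2\epsilon^2-o(\epsilon^2),\qquad J_w(t^*,-\varrho w)\le J^\circ-\omega\Gamma(t^*)\epsilon\varrho+C\varrho^2+o(\epsilon^2).$$
Take $\varrho$ to be a small constant multiple of $\epsilon$, and then take $\vartheta$ small. The average excess is at least $c\epsilon^2$.

In each case some $w$ attains at least the average, which proves the theorem. ∎

## Appendix B. Sampling Order and Generalization

### B.1 Proof of Theorem 5.1

(i) Reshuffling has $D=T_0$ and $M=\min\{(T-n)_+,n\}$. Paired reshuffling has $D\asymp M\asymp T_0$. Theorem 4.1 applies directly to both.

Under sampling with replacement, each draw is a repeat with probability at most $T/n$. So at most $T_0$ agents are met, and at most $T_0^2/n$ are revisited in expectation. This gives the lower bound.

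For the upper bound we may assume $T\le n$. Each draw in the first half is new with conditional probability at least $1/2$. Thus at least $T/8$ agents are met in that half, except with probability $Ce^{-cT}$. In the second half, until $T/16$ of these agents have been drawn again, each draw hits a further one with probability at least $T/(16n)$. By a Chernoff bound, at least $cT^2/n$ agents are revisited, except with probability $Ce^{-cT^2/n}$. Use the two-visit estimate if $T^2/n\ge T^{1/3}$, and the single-visit estimate otherwise.

(ii) Apply Lemma A.1 to the two-visit estimate, with $P$ equal to the empirical distribution.

(iii) Draw the data set from the hard family with $D=n$ and $M=0$, whose dimension is $O(n^{1/3})$. One reshuffled epoch then consists of single visits to independent agents. So the expected excess of $J_w$ is at least a constant multiple of $(n\log^2n)^{-1/6}$.

The terms of $F$ are bounded and Lipschitz on $\mathcal Z$. Hoeffding's inequality on a $1/n$-net gives
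$$\mathbb E\sup_\Theta|J_n-J_w|\le C\sqrt{n^{-2/3}\log n}=o(\epsilon_n).$$
The lower bound therefore holds for $J_n$ on average, and hence for some data set.

For sampling with replacement, let $K=\lceil C\epsilon_n^{-2}\rceil$. By the count in (i), $C\sqrt{nK}=O(n^{2/3}\log^{1/3}n)$ draws revisit at least $K$ agents, except with probability $Ce^{-cK}$. By symmetry, the first $K$ revisited agents form a uniform sample without replacement. Its total variation distance from an independent sample is at most $K^2/n=o(\epsilon_n)$. Lemma A.1 bounds the error by $CK^{-1/2}+o(\epsilon_n)$, which is at most $\epsilon_n$ when the constant in $K$ is large. ∎

### B.2 Proof of Theorem 5.2

(i) Let $z$ and $z'$ minimize empirical objectives $F_n$ and $F_n'$ that differ in one agent. Proposition 4.2 applies to both, so
$$2\nu\|z-z'\|^2\le(F_n-F_n')(z')-(F_n-F_n')(z)\le C\|z-z'\|/n.$$
Replacing one agent thus changes every agent's term, evaluated at the minimizer, by at most $C/n$. Exchanging a training agent with an independent copy gives $\mathbb E[F(z)-F_n(z)]\le C/n$. Since $\mathbb EF_n(z)\le F^*$ and $J(\hat\theta_n)\le F(z)$, the claim follows.

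(ii) Use the anchors of Lemma A.3, with $k=2^{n+1}$. For independent fair bits $B_1,\dots,B_k$ and a small $\iota_0>0$, let a probe have
$$x=(0,-\iota_0\mathbf 1),\qquad h(\theta)=\frac1{2q}\Big(\sum_jB_ju_j^2\Big)^{q/2}.$$
Jensen's inequality, the bound $\psi(s)\ge\log2+s/2$, and (7) give
$$J(t,u)\ge J(t,0)+c\|u\|^q-\iota_0\sqrt k.$$
For small $\iota_0$, every point at distance at least $r_0/2$ from $(t^*,0)$ therefore has excess risk at least a constant.

For large $n$, the following three events hold together with probability at least $1/2$:

- the sample contains a probe;
- the fraction of positive agents is at least $\delta/\lambda$;
- some coordinate $j$ has $B_j=0$ for every sampled probe.

Indeed, the first two have probability tending to one, and the third fails with probability at most $(1-2^{-n})^k\le e^{-2}$.

On these events, (7) shows that $J_n-R_n$ does not depend on $u$ in $U$. Meanwhile $R_n$ is strictly decreasing in $u_j$. Hence no minimizer of $J_n$ lies in the interior of $U$, which proves the claim.

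There are finitely many possible samples. So after a sufficiently small perturbation to finite costs, as in Appendix A.3, the minimizers on these events are still at distance at least $r_0/2$ from $(t^*,0)$.

(iii) Here $J_n=R_n+\delta\|\cdot\|$, and its minimizer $\hat\theta$ is unique by Proposition 4.2. In this part, $C$ depends only on $q$. Choose a subgradient $e$ of the norm at $\hat\theta$ such that $\hat\theta$ minimizes $R_n+\delta\langle e,\cdot\rangle$ on $\Theta$. Then $\|e\|\le1$ and $\hat\theta=\|\hat\theta\|e$.

Fix $\theta\in\Theta$, and put $\Delta=J_n(\theta)-J_n(\hat\theta)$ and $\theta'=\|\theta\|e$. The arguments for (5) and (6) give
$$\frac1n\sum_j(s_j(\theta)-s_j(\hat\theta))^2\le C\Delta,\qquad\|\theta-\theta'\|^2\le2\Delta/\delta.$$
For $\varrho\ge0$, we have $s_j(\varrho e)=\varrho\langle x_j,e\rangle+\varrho^q\,qh_j(e)$. So the score vectors along this ray lie in a subspace of $\mathbb R^n$ of dimension at most two. Let $l_1,\dots,l_n$ be the diagonal entries of the orthogonal projection onto it. Then $\sum_il_i\le2$, and every vector $v$ in the subspace satisfies $|v_i|\le\sqrt{l_i}\,\|v\|$. Apply this to $v=(s_j(\theta')-s_j(\hat\theta))_j$, and use the Lipschitz bound between $\theta$ and $\theta'$. The result is
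$$|s_i(\theta)-s_i(\hat\theta)|\le C\sqrt{(1+nl_i)\Delta/\delta}. \tag{13}$$

Let $\theta^i$ be the minimizer after agent $i$ is replaced by an independent copy. Set $\Delta_i=J_n(\theta^i)-J_n(\hat\theta)$ and $\mathcal G=\mathbb E[R(\hat\theta)-R_n(\hat\theta)]$. Writing $\ell_i$ for the loss of agent $i$, exchangeability gives
$$\mathcal G=\frac1n\sum_i\mathbb E[\ell_i(\theta^i)-\ell_i(\hat\theta)],\qquad\mathbb E\Delta_i=\mathcal G/n.$$
By (13) and the Cauchy–Schwarz inequality, $\mathcal G\le C\sqrt{\mathcal G/(n\delta)}$. Hence $\mathcal G\le C/(n\delta)$. Since $\mathbb ER_n(\hat\theta)\le\mathbb EJ_n(\hat\theta)\le\min R+\delta$, the claim follows.

(iv) Take the probes from (ii), with $a_+=1$. Choose $p_+,\omega>0$, depending only on $q$, so small that $R(t,0)$ has its minimizer $t^*$ in $(0,1)$. Since $\lambda<1$, there is a ball about $(t^*,0)$ inside both $\Theta$ and the cone $\{\lambda\|\theta\|<t\}$.

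If $\delta\le\lambda p_+/2$, repeat the proof of (ii) with $R$ in place of $J$. For the second event, require the fraction of positive agents to be at least $p_+/2$. All constants are then independent of $\delta$.

If $\delta>\lambda p_+/2$, take $d=1$ and let every agent be a negative anchor. Then $\hat\theta_n=0$ or $R'(\hat\theta_n)=-\delta$. In both cases $|R'(\hat\theta_n)|\ge\min\{\frac12,\lambda p_+/2\}$. The derivative $R'$ is continuous and vanishes at the unique minimizer of $R$, so the excess risk is at least $c(q,\kappa)$. ∎
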